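\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\kd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\td}{trdeg}

\begin{document}

\begin{abstract}
We solve the local controller synthesis problem for bisimulation equivalence
when the plant and the specification are polynomial control systems, with no
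observability or determinism assumption on either. The controller acts by
interconnection, which may involve differentiation of the shared signals, and
the closed loop is a regular branch of the interconnection near some operating
point. We show that if a smooth controller of any dimension exists, then so does
one given by algebraic functions, with dimension and degree bounded by a
computable function of the number, dimensions and degrees of the data. The
solvable instances form a semialgebraic set. For real algebraic coefficients,
existence of a controller is decidable and a controller can be computed.
\end{abstract}

\title[Local synthesis of bisimulation controllers]{Local synthesis of
bisimulation controllers by interconnection is decidable for polynomial
control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
Bisimulation compares control systems of different dimensions while keeping
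track of the choices that are available at each state~\cite{vdS04,TP04,HTP05}.
It therefore allows a small model $S$ to serve as the specification for a large
plant $P$. Tabuada~\cite{Tab08} asked when $P$ can be composed with a controller
so as to become bisimilar to $S$, and answered the question, for many classes of
systems at once, when the plant is \emph{faithful}. This means that the signals
shared with the controller determine the evolution of the plant. If $S$ is
expressed in the same signals, a controller then exists iff $P$ simulates $S$,
and $S$ itself is a controller.

A plant with unmeasured disturbances is typically not faithful. For nonlinear
plants of this kind simulation is no longer sufficient, and a controller may
need many more states than $P$ and $S$ together
(Section~\ref{SSec:Examples}). One has to search through all smooth systems of
all dimensions, which leads to the following problem.

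\begin{problem}
\label{Prob}
Decide, from the equations of $P$ and $S$, whether some smooth controller makes
$P$ bisimilar to $S$, and compute such a controller when there is one.
\end{problem}

We will solve the local form of Problem~\ref{Prob} for polynomial systems.
Theorem~\ref{Main} shows that whenever a smooth controller exists there is also
an algebraic one of computably bounded dimension and degree. This yields a
decision and synthesis procedure when the coefficients are real algebraic
numbers. Both $P$ and $S$ may have hidden inputs, and the signals constrained by
the specification may differ from those available to the controller.

The scope of the result is as follows. First, it is local: we ask for a
controller near some operating point in a prescribed open semialgebraic domain,
with matched initial states, and we require the closed loop to be a regular
branch of the interconnection (Definition~\ref{Def:Loop}). Second, composition
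means equating the shared signals, as in~\cite{Wil97,Tab08}. This includes
feedback, but it also allows the controller to differentiate what it measures.
We show in Section~\ref{SSec:Feedback} that algebraic solutions no longer
suffice when differentiation is forbidden. Third, we make no claim of
efficiency.

Faithfulness has been removed before for other classes of systems. For finite
transition systems there is the small model theorem of Zhou, Kumar and
Jiang~\cite{ZKJ06}, see also~\cite{Tak19}. For linear systems Vinjamoor and van
der Schaft~\cite{VvdS11} characterize the achievable specifications and use a
copy of the plant, interconnected with the specification, as a controller. For
general behaviors and equality of trajectory sets see~\cite{vdSJ02}. In
nonlinear control the closest problems are model matching~\cite{DI86} and
disturbance decoupling by measurement feedback~\cite{IKGM81,AM96,CMP99}. We know
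of no earlier bound on the controller dimension, and no decision procedure, for
nonlinear plants with unmeasured inputs and general specifications.

The proof replaces a smooth controller by a field with three derivations whose
axioms do not mention the dimension of the controller. Its main step,
Lemma~\ref{Key}, shows that the transcendental part of what the controller knows
about the plant can be discarded. That lemma combines Ax's method of Lie
derivatives of K\"ahler differentials~\cite{Ax71} with chains similar to the
Segre chains of~\cite{BER96}. We also use a weight argument going back to
Levi~\cite{Lev42}, the structure algorithm~\cite{Sil69}, and the derivation of
uniform bounds from logical compactness, for which see~\cite{vdDS84}.

\section{Notation}
\label{Sec:Notation}
Letters such as $x$, $u$ and $\psi$ stand for finite, possibly empty, tuples. We
write $|x|$ for the length of $x$ and $\spn{\,\cdot\,}$ for linear span.

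All fields have characteristic zero. For fields $K\subseteq L$ we denote by
$\Omega_{L/K}$ the $L$-vector space of K\"ahler differentials $\kd t$, reserving
$d$ for differentials of smooth functions. We use three standard
facts~\cite[Ch.~16]{Eis95}. The differentials of a transcendence basis form a
basis of $\Omega_{L/K}$. For $H\subseteq K$, the kernel of
$\Omega_{L/H}\to\Omega_{L/K}$ is $\spn{\kd K}$. For a tuple $t$ in $L$, the space
of linear relations among the $\kd t_i$ in $\Omega_{L/K}$ has dimension
$|t|-\td(t/K)$ and is spanned by the gradients at $t$ of the polynomials over
$K$ that vanish at $t$.

By \emph{descent} we mean the following fact. If a space of finitely supported
vectors over $L$ is stable under the entrywise action of some derivations, then
it is spanned by vectors whose entries are killed by those derivations. To see
this, intersect the space with a finite-dimensional coordinate subspace and
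differentiate the rows of a reduced echelon basis. The results vanish at all
pivots and are therefore zero.

A \emph{Nash germ of degree at most $N$} is the implicit function $z(t)$ defined
by a polynomial equation $p(t,z)=0$ of degree at most $N$ near a solution at
which $\partial p/\partial z\ne0$. This makes sense over every real closed
field, and over $\R$ such germs are analytic. We refer to~\cite{BCR98} for Nash
functions and for effective quantifier elimination in real closed fields.

\section{Systems and bisimulation}
\subsection{Control systems}
Since our questions are local we work in coordinates.

\begin{definition}
A control system $\Sigma$ is an equation $\dot x=f(x,u)$ with $f$ smooth on a
nonempty open set $E_\Sigma$ of state-input pairs $(x,u)$. The set of states is
denoted by $M_\Sigma$. A morphism $\Sigma\to\Sigma'$ is a smooth map
$\varphi:E_\Sigma\to E_{\Sigma'}$ of the form
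$\varphi(x,u)=(\varphi_M(x),\varphi_U(x,u))$ such that
$T\varphi_M\cdot f=f'\circ\varphi$.
\end{definition}

To \emph{shrink} $\Sigma$ is to replace $E_\Sigma$ by a nonempty open subset. We
use the same letter for a function and for its pullback along a morphism.

The jet space $J\Sigma$ has coordinates $(x,u,\dot u,\ddot u,\dots)$ and the
product topology, see~\cite{FLMR99}. Smooth functions on it depend on finitely
many coordinates, and their time derivative is given by
\[
D=f\,\frac{\partial}{\partial x}+\dot u\,\frac{\partial}{\partial u}
+\ddot u\,\frac{\partial}{\partial\dot u}+\cdots .
\]
Morphisms extend to maps of jet spaces that commute with $D$.

\subsection{Open maps}
\begin{definition}
A morphism $\varphi$ is open if $\varphi_M$ is a submersion and
$\partial\varphi_U/\partial u$ is surjective at every point.
\end{definition}

In suitable local coordinates for states and inputs an open morphism is a
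projection
\begin{equation}
\label{Proj}
(\zeta,\zeta';\vartheta,\vartheta')\mapsto(\zeta;\vartheta).
\end{equation}
Trajectories of the target can thus be lifted, for a short time, through any
point above them. This is the local form of the path lifting property
of~\cite{JNW96,HTP05}. Two systems with outputs are \emph{locally bisimilar} if
there are open morphisms $\Sigma\leftarrow Z\to\Sigma'$ such that the two output
maps agree on $E_Z$. The bisimulation relation is the image of $M_Z$ in
$M_\Sigma\times M_{\Sigma'}$.

\section{Composition and closed loops}
\subsection{General theory}
The plant and the controller are control systems
\[
P:\ \dot x=f(x,u),\qquad C:\ \dot c=h(c,v)
\]
equipped with smooth maps $\alpha(x,u)$ and $\beta(c,v)$ into a Euclidean space
$A$ of shared signals. The tuple $u$ contains all inputs of the plant, including
disturbances. Put $\eps=\alpha-\beta$. The interconnection $C\times_AP$ consists
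of the trajectories of $C\times P$ along which $\eps=0$. It is described by
differential-algebraic equations and may have several branches.

A \emph{subsystem} of $C\times P$ is a morphism $W\to C\times P$ that embeds
both $M_W$ and $E_W$. Locally it has \emph{defining equations} $(\psi,\chi)$.
These are functions with independent differentials, with $\psi$ depending only
on $(c,x)$, such that $M_W=\{\psi=0\}$ and $E_W=\{\psi=\chi=0\}$. Since
$E_W\to M_W$ is a submersion, we can use $\psi$ as part of the state coordinates
and $\chi$ as part of the input coordinates. Then $JW$ is the set on which the
coordinates $\psi,\chi,D\chi,\dots$ vanish. If $\eps$ vanishes on $E_W$, there
are smooth matrices $Q_i$ with
\begin{equation}
\label{Err}
D\psi=Q_1\psi+Q_2\chi,\qquad \eps=Q_3\psi+Q_4\chi .
\end{equation}

\begin{definition}
\label{Def:Loop}
Let $W$ be a subsystem on which $\eps$ vanishes. A jet of $W$ is regular if, on
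a neighborhood of it in $J(C\times P)$, we have
\begin{equation}
\label{Reg}
\chi=\Gamma\psi+\sum_{i=0}^r\Gamma_iD^i\eps
\end{equation}
for some $r$ and some smooth matrices $\Gamma,\Gamma_i$. We call $W$ a closed
loop, or a regular branch of $C\times_AP$, if the regular jets are dense in
$JW$.
\end{definition}

Condition~\eqref{Reg} is an inclusion of ideals and does not depend on the
choice of defining equations. It says that, at the states of $W$, every
restriction that $W$ places on the inputs is enforced by the interconnection.

\begin{proposition}
Every trajectory of a closed loop $W$ is a trajectory of $C\times_AP$.
Conversely, a trajectory of $C\times_AP$ that starts in $M_W$, and whose jets
stay in a small enough neighborhood of a regular jet, is a trajectory of $W$.
\end{proposition}

\begin{proof}
The first claim is clear. In the second, \eqref{Reg} gives $\chi=\Gamma\psi$
along the trajectory. Hence $\dot\psi=(Q_1+Q_2\Gamma)\psi$ with $\psi(0)=0$, so
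that $\psi=0$ and $\chi=0$.
\end{proof}

Regularity can be tested on the linearization. Consider the condition
\begin{equation}
\label{Lin}
d\chi\in\spn{d\psi,\,d\eps,\,dD\eps,\dots,dD^r\eps}
\end{equation}
at a jet of $W$, with differentials taken in $J(C\times P)$. It clearly follows
from~\eqref{Reg}.

\begin{lemma}
\label{Levi}
Let $W$ be a subsystem on which $\eps$ vanishes. If~\eqref{Lin} holds for some
$r$ on a dense open subset of $JW$, then $W$ is a closed loop.
\end{lemma}

\begin{proof}
On a smaller dense open set the span in~\eqref{Lin} has locally constant
dimension, so the coefficients in~\eqref{Lin} can be chosen smooth. We work in
the local ring of germs on $J(C\times P)$ at a jet of this set. Let $\fb$ be the
ideal generated by $\psi$ and all $D^i\eps$. Let $\fq_l$ be the ideal generated
by the products $D^i\chi_a\,D^j\chi_b$ with $i+j\le l$.

For suitable $\Gamma,\Gamma_i$ the difference of the two sides of~\eqref{Reg}
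vanishes on $JW$ together with its differential. It therefore lies in the square
of the ideal $(\psi,\chi,\dots,D^\ell\chi)$ for some $\ell$, and so
$\chi\in\fb+\fq_{2\ell}$. By~\eqref{Err} we have $D\fb\subseteq\fb+(\chi)$, and
clearly $D\fq_l\subseteq\fq_{l+1}$. Induction gives
$D^j\chi\in\fb+\fq_{2\ell+j}$ for all $j$.

Let $I=(\chi,\dots,D^{2\ell}\chi)$. Each generator of $\fq_{4\ell}$ has one
factor in $I$ and the other in the maximal ideal $\mathfrak m$. Thus
$I\subseteq\fb+\mathfrak mI$, and Nakayama's lemma gives $I\subseteq\fb$. This
is~\eqref{Reg}.
\end{proof}

We next describe the linearization in algebraic terms. Let $Q_1,\dots,Q_4$ be
matrices over a field with a derivation $D$. Their \emph{error system} is the
vector space having the symbols $\psi,\chi,D\chi,D^2\chi,\dots$ as a basis. On
it, $D$ acts by the Leibniz rule, and $D\psi$ and $\eps$ are defined
by~\eqref{Err}. For a subsystem $W$ these symbols represent the forms
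$d\psi,d\chi,dD\chi,\dots$ along $JW$. Put
\[
V_j=\spn{\psi,\chi,\dots,D^{j-1}\chi},\qquad
O_r=\spn{\psi,\eps,\dots,D^r\eps}\subseteq V_{r+1},
\]
so that $V_0=\spn{\psi}$. Let $\cN$ be the smallest subspace of $V_1$ that
contains $\eps$ and satisfies $D(\cN\cap V_0)\subseteq\cN$.

\begin{lemma}
\label{Inv}
For an error system the following are equivalent:
\begin{enumerate}
\item[(a)] $\cN+V_0=V_1$;
\item[(b)] $\chi\in O_r$ for some $r$;
\item[(c)] the codimension of $O_r$ in $V_{r+1}$ is bounded independently of $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
By minimality $\cN\subseteq\spn{\eps,D\eps,\dots}$, so (a) implies (b). If
$\chi\in O_r$, then $DO_i\subseteq O_{i+1}$ for $i\ge r$. Hence
$V_{j+1}\subseteq O_{r+j}$ for all $j$, and $O_{r+j}$ has codimension at most
$r|\chi|$. Thus (b) implies (c).

Suppose that (a) fails. Choose a basis $(\psi',\chi')$ of $\cN$ in which $\psi'$
is a basis of $\cN\cap V_0$. Then $|\chi'|<|\chi|$. Since $\eps$ and $D\psi'$
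lie in $\cN$, we have $O_r\subseteq\spn{\psi,\chi',\dots,D^r\chi'}$. This space
has codimension at least $r+1$, so (c) fails.
\end{proof}

\subsection{Examples}
\subsubsection{Feedback}
Split $u=(u_1,u_2)$ and $v=(v_1,v_2)$, and take $\alpha=(u_1,\phi(x))$ and
$\beta=(\kappa(c,v),v_1)$. The interconnection is the dynamic output feedback
$u_1=\kappa(c,v)$, $v_1=\phi(x)$. Any submanifold of states that is invariant
for all $u_2$ and $v_2$ carries a closed loop with $\chi=\eps$. Here every jet
is regular, with $r=0$.

\subsubsection{Differentiation}
Take $\alpha=\phi(x)$ and the controller $\dot c=v$ with $\beta=c$. Then
$\psi=\phi(x)-c$ and $\chi=D\psi$ define a closed loop with $r=1$. On it, the
input $v$ of the controller is the derivative of the measurement.

\section{Existence and synthesis of controllers}
\subsection{General theory}
We now give the plant an output $\mu(x,u)$ and consider a specification
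$S:\dot s=g(s,w)$ with output $\eta(s,w)$. The setting of~\cite{Tab08}
corresponds to $\mu=\alpha$.

\begin{definition}
\label{Def:Sol}
A solution consists of a controller $(C,\beta)$, a closed loop $W$ of
$C\times_AP$, and open morphisms $W\leftarrow Z\to S$ such that $\mu=\eta$ on
$E_Z$. We then call $C$ a local bisimulation controller.
\end{definition}

From now on $f,\alpha,\mu,g,\eta$ are polynomial, and each of $E_P$ and $E_S$ is
defined by finitely many strict polynomial inequalities. A \emph{format} fixes
all dimensions, the number of inequalities and a bound on all degrees. An
instance of a given format is described by its vector $\theta$ of coefficients.

\begin{theorem}
\label{Main}
From a format one can compute an integer $N$ and a quantifier-free formula
$\Phi$ in the language of ordered rings such that, for every real coefficient
vector $\theta$, the following are equivalent:
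\begin{enumerate}
\item there is a smooth local bisimulation controller, of some dimension;
\item there is a solution in which $C$, $W$ and $Z$ have at most $N$ states and
$N$ inputs, and all maps are given by Nash germs of degree at most $N$;
\item $\Phi(\theta)$ holds.
\end{enumerate}
If the entries of $\theta$ are real algebraic numbers, then {\rm(1)} is
decidable, and a solution as in {\rm(2)} can be computed when one exists.
\end{theorem}

The proof occupies the rest of this subsection.

\subsubsection{Certificates}
Let $L$ be a field with a derivation $D$. Suppose that $L$ contains tuples
$\theta,x,u,s$ with $D\theta=0$ and $Dx=f(x,u)$, and put $k=\Q(\theta)$.
Consider the $L$-vector space with formal basis $\delta x,\delta u,\delta s$.
For a polynomial $p$ over $L$ in the corresponding variables, let $\delta p$ be
its gradient at $(x,u,s)$, written in this basis. On $\spn{\delta x}$ define
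\[
D(\lambda\cdot\delta x)=D\lambda\cdot\delta x+\lambda\cdot\delta f .
\]
For a subfield $K$ let $\Rel(K)$ be the span of the $\delta p$, where $p$ has
coefficients in $K$ and $p(x,u,s)=0$. By Section~\ref{Sec:Notation}, $\Rel(K)$
is the kernel of the map $\delta t\mapsto\kd t$ into $\Omega_{L/K}$.

For a subspace $\Lambda\subseteq\spn{\delta x,\delta s}$ put
$\Lambda_x=\Lambda\cap\spn{\delta x}$. Let $\cN(\Lambda)$ be the smallest
subspace of $\spn{\delta x,\delta u}$ that contains $\delta\alpha$ and satisfies
$D(\cN(\Lambda)\cap\Lambda)\subseteq\cN(\Lambda)$. It is reached after at most
$|x|+|u|$ steps of the recursion
\begin{equation}
\label{Rec}
\cN_0=\spn{\delta\alpha},\qquad \cN_{i+1}=\cN_i+\spn{D(\cN_i\cap\Lambda)} .
\end{equation}

\begin{definition}
A certificate is an ordered field $L$ with derivations $D,X,Y$, tuples
$\theta,x,u,s,w$ and a subspace $\Lambda\subseteq\spn{\delta x,\delta s}$ such
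that, with $F=\ker X$ and $G=\ker Y$:
\begin{enumerate}
\item[(C1)] $D,X,Y$ kill $\theta$, the pairs $(x,u)$ and $(s,w)$ satisfy the
inequalities defining $E_P$ and $E_S$, and $Dx=f(x,u)$, $Ds=g(s,w)$,
$\mu(x,u)=\eta(s,w)$;
\item[(C2)] $s$ is algebraically independent over $k$, and $w$ is algebraically
independent over $F$;
\item[(C3)] $x,s\in F$, $\alpha(x,u)\in G$ and $D(F\cap G)\subseteq G$;
\item[(C4)] if $\lambda\cdot\delta x+\lambda'\cdot\delta s\in\Lambda$, then
$\lambda\cdot Bx+\lambda'\cdot Bs=0$ for every $B$ in the Lie algebra generated
by $X$ and $Y$;
\item[(C5)] $\Rel(G)\subseteq\cN(\Lambda)+\Lambda$.
\end{enumerate}
\end{definition}

One should think of $F$ as the functions of the joint state, of $G$ as the
quantities known to the controller, and of $\Lambda$ as the information about
$(x,s)$ stored in the state of the controller. Condition (C5) says that
everything the controller knows comes from its state or from the shared signals.

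\subsubsection{From smooth controllers to certificates}
Call a solution \emph{reduced} if $E_W\to E_C$ is a submersion. Let $z$ denote
the state of $Z$. Since $Z\to W$ has the form~\eqref{Proj}, we have on $E_Z$
\begin{equation}
\label{Cap}
\spn{dz}\cap\spn{dc,dv,dx,du}=\spn{dc,dx}.
\end{equation}

\begin{lemma}
\label{Sat}
Every solution can be made reduced without adding states to the controller. If a
solution exists, there is a reduced solution with the following property: every
smooth function $\xi$ on an open subset of $JZ$ that satisfies
$d\xi\in\spn{dz}\cap\spn{dc,dv}$ also satisfies $d\xi\in\spn{dc}$.
\end{lemma}

\begin{proof}
Shrink $Z$ and $W$ so that $E_W\to E_C$ and $M_W\to M_C$ have constant rank and
their images $E'$ and $M'$ are submanifolds. Then $E'\to M'$ is a submersion and
$h$ is tangent to $M'$ on $E'$. These images therefore define a control system
$C'$, and $W$ is a subsystem of $C'\times P$. Restricting~\eqref{Reg} to
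$J(C'\times P)$ shows that $W$ is still a closed loop. This proves the first
claim.

Now choose a reduced solution that minimizes the nonnegative integer
$\dim M_W-\dim M_C$, and let $\xi$ be as in the statement. By~\eqref{Cap}, $\xi$
is locally both a function on $M_W$ and a function of $(c,v)$. Suppose that
$\partial\xi/\partial v\ne0$ at some point. After shrinking and changing input
coordinates we may assume that $\xi=v_1$. Let $C^+$ be the controller with state
$(c,v_1)$, input $(\dot v_1,v_2,\dots)$ and the same map $\beta$. Since $v_1$ is
a function on $M_W$, the system $W$ is a subsystem of $C^+\times P$.

The spaces $J(C^+\times P)$ and $J(C\times P)$ coincide, and so do $D$, $\eps$
and the image of $JW$. At a regular jet of the original solution, the ideal
generated by $\psi$ and the $D^i\eps$ contains $\chi$. By~\eqref{Err} it is then
stable under $D$, and so it contains every germ that vanishes on $JW$. The
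functions $\psi$ are still functions of the state that vanish on $M_W$. Hence
the jet remains regular for $C^+$.

We have obtained a new solution in which $M_W\to M_{C^+}$ is a submersion.
Reducing it leaves $\dim M_{C^+}=\dim M_C+1$ unchanged, which contradicts
minimality.
\end{proof}

\begin{proposition}
\label{ToCert}
If the instance with real coefficients $\theta$ has a solution, then it has a
certificate with $\R\subseteq L$.
\end{proposition}

\begin{proof}
Steps 1 and 2 apply to any reduced solution. Add to $Z$ a dummy input, so that
$JZ$ has infinitely many coordinates, and shrink $Z$ so that $(c,v)$ is part of
a coordinate system on $E_Z$.

\emph{Step 1: the field.} A cylinder is an open subset of $JZ$ defined by
conditions on finitely many coordinates. Choose a maximal filter $\mathcal U$ of
nonempty cylinders, one of which is mapped into the domain of an
identity~\eqref{Reg}. Let $L$ consist of the smooth functions defined on members
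of $\mathcal U$, two functions being identified when they agree on a member. For
such a function $\xi$, the sets $\{\xi>0\}$, $\{\xi<0\}$ and the interior of
$\{\xi=0\}$ are disjoint cylinders whose union is dense in the domain of $\xi$.
By maximality exactly one of them belongs to $\mathcal U$. Hence $L$ is an
ordered field containing $\R$, and $D$ acts on it. We regard smooth forms as
having coefficients in $L$.

\emph{Step 2: the subspace.} Substitute $dx,du,ds$ for
$\delta x,\delta u,\delta s$. Let $\Lambda$ consist of the elements of
$\spn{\delta x,\delta s}$ that are sent into $\spn{dc}$. Let $\Lambda'$ consist
of the elements of $\spn{\delta x,\delta u,\delta s}$ that are sent into
$\spn{dc,dv}$. We claim that
\begin{equation}
\label{Nec}
D\Lambda_x\subseteq\Lambda',\qquad \Lambda'=\cN(\Lambda)+\Lambda .
\end{equation}
Consider the error system of $W$ over $L$. Its space $V_1$ consists of the forms
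on $E_C\times E_P$ that vanish on the tangent spaces of $E_W$. Let $\rho$ delete
the $dc$ and $dv$ terms of such a form and write the rest in the basis
$\delta x,\delta u$. This map is injective because the solution is reduced. It
satisfies
\[
\rho(V_0)=\Lambda_x,\qquad \rho(V_1)=\Lambda'\cap\spn{\delta x,\delta u},\qquad
\rho(d\eps)=\delta\alpha ,
\]
and it commutes with $D$ on $V_0$, since $Dc$ is a function of $(c,v)$. This
gives $D\Lambda_x\subseteq\Lambda'$ and $\rho(\cN)=\cN(\Lambda)$.
By~\eqref{Reg} the error system satisfies (b) of Lemma~\ref{Inv}, hence also
(a). Therefore
$\Lambda'\cap\spn{\delta x,\delta u}=\cN(\Lambda)+\Lambda_x$.

Finally, let $\lambda'\cdot\delta s$ be the $\delta s$ part of an element of
$\Lambda'$. Then $\lambda'\cdot ds$ lies in the left side of~\eqref{Cap}, hence
in $\spn{dc,dx}$. So some element of $\Lambda$ has the same $\delta s$ part.
This proves~\eqref{Nec}.

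\emph{Step 3: the derivations.} From now on we use the solution given by
Lemma~\ref{Sat}. List the coordinates of $JZ$ as $(z,y_1,y_2,\dots)$ and put
$X=\sum_iy_{i+1}\,\partial/\partial y_i$. Suppose that $X\xi=0$ on a cylinder
and that $\xi$ does not depend on $y_i$ for $i>l$. Differentiating with respect
to $y_{l+1}$ gives $\partial\xi/\partial y_l=0$. By descending induction on $l$,
\[
F=\{\xi\in L: d\xi\in\spn{dz}\}.
\]
Define $Y$ in the same way from coordinates $(c,v,y'_1,y'_2,\dots)$, so that
$G=\{\xi\in L:d\xi\in\spn{dc,dv}\}$.

Condition (C1) is immediate. Condition (C2) holds because $Z\to S$ is open: the
forms $ds$ are independent, and the forms $dw$ are independent modulo
$\spn{dz}$. For (C3), note that $x$ and $s$ are functions of $z$ and that
$\alpha=\beta(c,v)$. By Lemma~\ref{Sat} an element of $F\cap G$ is locally a
function of $c$, so its time derivative is locally a function of $(c,v)$. Both
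$X$ and $Y$ are vector fields that kill $c$, and so are their brackets, which
gives (C4). Differentiating a polynomial relation with coefficients in $G$ shows
that $\Rel(G)\subseteq\Lambda'$, so (C5) follows from~\eqref{Nec}.
\end{proof}

\subsubsection{A lemma on two derivations}
The space $\Lambda$ may describe transcendental relations between the states of
the plant and the controller. The next lemma implies that those which matter
in~\eqref{Rec} are algebraic. It requires no finiteness hypothesis.

\begin{lemma}
\label{Key}
Let $X$ and $Y$ be derivations of a field $L$, and put $F=\ker X$, $G=\ker Y$
and $H=F\cap G$. Let $\cA\subseteq\Omega_{L/H}$ be the annihilator of the Lie
algebra generated by $X$ and $Y$. Then
\[
\cA\cap\spn{\kd F}\cap\spn{\kd G}=0 .
\]
\end{lemma}

\begin{proof}
Denote the intersection by $\cI$.

\emph{Step 1: $\cI$ is defined over $F$ and over $G$.} For $B\in\{X,Y\}$ the Lie
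derivative $\mathcal L_B(a\,\kd b)=Ba\,\kd b+a\,\kd(Bb)$ satisfies
\[
(\mathcal L_B\omega)(B')=B(\omega(B'))-\omega([B,B']),
\]
so it preserves $\cA$. Let $(e_i)$ be a transcendence basis of $F$ over $H$. In
the basis $\kd e_i$ of $\spn{\kd F}$ the operator $\mathcal L_X$ acts entrywise.
By descent, $\cA\cap\spn{\kd F}$ is spanned by forms $\omega=\sum a_i\kd e_i$
with $a_i\in F$. For such a form we have $\sum a_iYe_i=0$. Applying $\kd$ to
this equality and substituting in the definition of $\mathcal L_Y\omega$ we get
\[
\mathcal L_Y\omega=\sum_i\big(Ya_i\,\kd e_i-Ye_i\,\kd a_i\big)\in\spn{\kd F}.
\]
Thus $\cA\cap\spn{\kd F}$ is stable under both $\mathcal L_X$ and
$\mathcal L_Y$. By symmetry so is $\cA\cap\spn{\kd G}$, and hence so is $\cI$.
By descent again, $\cI$ is spanned by forms $\sum a_i\kd b_i$ with all
$a_i,b_i\in F$, and also by such forms with all $a_i,b_i\in G$.

\emph{Step 2: transport along chains.} Let $B_1,B_2,\dots$ be the sequence
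$X,Y,X,Y,\dots$. Define homomorphisms $\tau_j:L\to L[[t_1,\dots,t_j]]$ over $H$
by
\[
\tau_0(a)=a,\qquad
\tau_j(a)=\sum_{m\ge0}\tau_{j-1}(B_j^ma)\,\frac{t_j^m}{m!},
\]
and let $L^*$ be the union of the fraction fields of these rings. The maps
$\tau_j$ and $\tau_{j-1}$ agree on $\ker B_j$, which is $F$ or $G$. By Step 1,
the $L^*$-span of $\tau_j(\cI)$ in $\Omega_{L^*/H}$ is therefore independent of
$j$. For $j=0$ its image in $\Omega_{L^*/L}$ is zero, so the same holds for
every $j$.

\emph{Step 3: conclusion.} Suppose that $\cI$ contains a nonzero form. Write it
as $\sum_{i=1}^l a_i\kd b_i$ with $b=(b_1,\dots,b_l)$ algebraically independent
over $H$. By Step 2, the differentials $\kd\tau_j(b_i)$ are linearly dependent
in $\Omega_{L^*/L}$. So the prime ideal
$\mathfrak p_j\subseteq L[T_1,\dots,T_l]$ of polynomials vanishing at
$\tau_j(b)$ is nonzero. Setting $t_j=0$ shows that
$\mathfrak p_j\subseteq\mathfrak p_{j-1}$. Descending chains of primes in this
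ring stabilize, so some nonzero polynomial $\sum p_\nu T^\nu$ belongs to every
$\mathfrak p_j$.

Up to factorials, the coefficients of $\tau_j(a)$ are the elements
$B_1^{m_1}\cdots B_j^{m_j}a$. Hence
\[
\sum_\nu p_\nu\,\Theta(b^\nu)=0\quad\text{for every word $\Theta$ in $X$ and $Y$}.
\]
Applying $X$ or $Y$ to these equations shows that the space of their finitely
supported solutions $(p_\nu)$ is stable under $X$ and $Y$. By descent it
contains a nonzero vector with entries in $H$. The empty word then gives an
algebraic relation for $b$ over $H$, a contradiction.
\end{proof}

\subsubsection{From certificates to algebraic controllers}
Let $\Phi_N(\theta)$ be the following statement. There are base points and Nash
germs of degree at most $N$ that define systems $C,W,Z$ with at most $N$ states
and $N$ inputs, the map $\beta$, the morphisms of Definition~\ref{Def:Sol}, and
defining equations $(\psi,\chi)$ of $W$, such that near the base points:
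\begin{itemize}
\item $W$ is a subsystem of $C\times P$ on which $\eps$ vanishes;
\item the morphisms $W\leftarrow Z\to S$ are open and $\mu=\eta$;
\item \eqref{Lin} holds with $r=N$ on a dense open set of jets of order $N$.
\end{itemize}
Each germ is described by finitely many field elements, and derivatives of
definable functions are definable. Hence $\Phi_N$ is a first-order statement
about real closed fields, computable from $N$ and the format. We replace it by
an equivalent quantifier-free formula. Note that $\Phi_N$ implies $\Phi_{N+1}$.

\begin{proposition}
\label{FromCert}
In every certificate, $\Phi_N(\theta)$ holds for some $N$.
\end{proposition}

\begin{proof}
\emph{Step 1: a finite state for the controller.} Put $H=F\cap G$ and
$R=\Rel(H)\cap\spn{\delta x,\delta s}$. The image in $\Omega_{L/H}$ of an
element of $\Lambda\cap\Rel(G)$ lies in $\cA$ by (C4), in $\spn{\kd F}$ by (C3),
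and in $\spn{\kd G}$ because it vanishes in $\Omega_{L/G}$. Lemma~\ref{Key}
gives
\begin{equation}
\label{Alg}
\Lambda\cap\Rel(G)\subseteq R .
\end{equation}
The ideal of polynomials over $H$ that vanish at $(x,s)$ is finitely generated.
Let $\gamma$ be the tuple of coefficients of a finite set of generators, and
define
\[
\begin{array}{lll}
K_C=k(\gamma), & K_W=K_C(x), & K_Z=K_W(s),\\[2pt]
K_C'=k(\gamma,D\gamma,\alpha(x,u)),\quad & K_W'=K_C'(x,u),\quad & K_Z'=K_W'(s,w).
\end{array}
\]
The derivation $D$ maps each field of the first row into the field below it. We
have $R=\Rel(K_C)\cap\spn{\delta x,\delta s}$, and (C3) gives $K_C'\subseteq G$
and $K_Z\subseteq F$. We claim that
\begin{equation}
\label{Suff}
\Rel(K_C')=\cN(R)+R .
\end{equation}

Clearly $\Rel(K_C')$ contains $R$ and $\delta\alpha$. The space $R_x$ is spanned
by the $\delta p$, where $p$ is a polynomial over $K_C$ in the variables of $x$
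that vanishes at $x$. Let $p^D$ be obtained by applying $D$ to the coefficients
of $p$. The polynomial $p^D+(\partial p/\partial x)f$ has coefficients in
$K_C'$, vanishes at $(x,u)$, and has gradient $D\delta p$. Therefore
$DR_x\subseteq\Rel(K_C')$, and so $\cN(R)+R\subseteq\Rel(K_C')$.

In particular $\cN(R)\subseteq\Rel(G)$, so that $\cN(R)\cap\Lambda\subseteq R$
by~\eqref{Alg}. The minimality of $\cN(\Lambda)$ now gives
$\cN(\Lambda)\subseteq\cN(R)$. By (C5), any $\omega\in\Rel(K_C')$ can thus be
written as $\omega_1+\omega_2$ with $\omega_1\in\cN(R)$ and
$\omega_2\in\Lambda$. Then $\omega_2\in\Lambda\cap\Rel(G)\subseteq R$, which
proves~\eqref{Suff}.

By~\eqref{Suff}, $\Rel(K_C')$ and $R$ have the same projection on
$\spn{\delta s}$. These projections have dimensions $|s|-\td(s/K_W')$ and
$|s|-\td(s/K_W)$. Hence $\td(s/K_W')=\td(s/K_W)$ or, equivalently,
\begin{equation}
\label{Indep}
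\text{a transcendence basis of $K_W'/K_W$ is algebraically independent over $K_Z$.}
\end{equation}

\emph{Step 2: the systems.} We work over the real closure of $L$. For each of
the three pairs $K\subseteq K'$ choose transcendence bases $\zeta$ of $K/k$ and
$\vartheta$ of $K'/K$, and use $(\zeta,\vartheta)$ as base point. Every element
of $K'$ is a simple root of its minimal polynomial over $k(\zeta,\vartheta)$,
and so determines a Nash germ whose value at the base point is that element. The
coordinates of the base point are algebraically independent over $k$. Hence a
Nash germ that is algebraic over the polynomials with coefficients in $k$, and
vanishes at the base point, is zero. It follows that $K'$ is identified with a
field of germs, closed under partial derivatives, in which the elements of $K$
depend only on $\zeta$. Elements that are algebraically independent over $k$
have independent differentials at the base point. Elements that are
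algebraically independent over $K$ have independent differentials with respect
to $\vartheta$.

Take $\zeta$ as state, $\vartheta$ as input, and the germs of $D\zeta$ as
dynamics. Differentiating minimal polynomials shows that, for $a\in K$, the time
derivative of the germ of $a$ is the germ of $Da$. We obtain systems $C$, $W$
and $Z$, and we let $\beta$ be the germ of $\alpha(x,u)\in K_C'$. The field
inclusions give morphisms $Z\to W\to C$. By (C1) the tuples $(x,u)$ and $(s,w)$
give morphisms $W\to P$ and $Z\to S$, with $\eps=0$ and $\mu=\eta$. The morphism
$Z\to W$ is open by~\eqref{Indep}, and $Z\to S$ is open by (C2). Since
$K_W=K_C(x)$ and $K_W'=K_C'(x,u)$, the morphism $W\to C\times P$ is an immersion
on $M_W$ and on $E_W$. So $W$ is a subsystem near its base point.

\emph{Step 3: regularity.} Choose polynomial relations $\psi$ of $x$ over $K_C$
and $\chi$ of $(x,u)$ over $K_C'$ such that $\delta\psi$ is a basis of $R_x$ and
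$(\delta\psi,\delta\chi)$ is a basis of
$\Rel(K_C')\cap\spn{\delta x,\delta u}$. As functions on $E_C\times E_P$ they
vanish on $E_W$ and have independent differentials. Counting transcendence
degrees shows that $|\psi|$ and $|\psi|+|\chi|$ are the codimensions of $M_W$
and $E_W$. So they are defining equations of $W$.

On $E_W$ the matrices $Q_i$ of~\eqref{Err} are determined by taking gradients
with respect to $(x,u)$. They therefore have entries in $K_W'$ and satisfy
\[
D\delta\psi=Q_1\delta\psi+Q_2\delta\chi,\qquad
\delta\alpha=Q_3\delta\psi+Q_4\delta\chi .
\]
Intersecting~\eqref{Suff} with $\spn{\delta x,\delta u}$ shows that their error
system over $(L,D)$ satisfies (a) of Lemma~\ref{Inv}, hence also (c).

We must pass from this particular jet to a generic one. Let
$\mathcal O=K_W'[\dot\vartheta,\ddot\vartheta,\dots]$, a ring of functions on
$JW$ that is stable under the time derivative. The substitution
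$\vartheta^{(j)}\mapsto D^j\vartheta$ is a homomorphism $\mathcal O\to L$ that
commutes with $D$. The coordinates of $\eps,D\eps,\dots$ in the error system lie
in $\mathcal O$, and the rank of a matrix cannot increase under a homomorphism.
So (c), and hence (b), holds over the fraction field of $\mathcal O$. This means
that~\eqref{Lin} holds for some $r$ wherever a certain nonzero element of
$\mathcal O$ does not vanish. That element is a polynomial in
$\dot\vartheta,\ddot\vartheta,\dots$ whose nonzero coefficients do not vanish
near the base point. Hence~\eqref{Lin} holds on a dense open set, and
$\Phi_N(\theta)$ holds for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
Fix the format. Add to the language of ordered fields function symbols for
$D,X,Y$, constants for $\theta,x,u,s,w$, and constants for a square matrix whose
rows span $\Lambda$. The certificates are the models of a computably enumerable
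set $\mathbb T$ of first-order sentences in this language. Indeed, (C1) and (C3)
are single sentences, and (C4) takes one sentence for each iterated bracket.
Conditions (C2) and (C5) take one sentence for each degree of polynomials,
membership in $\cN(\Lambda)$ being expressed by~\eqref{Rec}.

By Proposition~\ref{FromCert}, the set
$\mathbb T\cup\{\neg\Phi_N(\theta):N\ge1\}$ has no model. The formulas $\Phi_N$
become weaker as $N$ grows, so the completeness theorem shows that $\mathbb T$
proves $\Phi_N(\theta)$ for some $N$. We find such an $N$ by enumerating proofs,
and put $\Phi=\Phi_N$.

If (1) holds, Proposition~\ref{ToCert} gives a model of $\mathbb T$ that
contains $\R$. Since $\Phi$ is quantifier-free, (3) follows. By
Lemma~\ref{Levi}, (3) implies (2), and clearly (2) implies (1). For algebraic
$\theta$ we can evaluate $\Phi(\theta)$. When it holds, the base points and
coefficients that witness it form a nonempty semialgebraic set defined over the
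real algebraic numbers, and a point of this set can be computed.
\end{proof}

\subsection{Examples}
\label{SSec:Examples}
\subsubsection{Faithful plants}
We say that $P$ \emph{locally simulates} $S$ if there are morphisms
$P\leftarrow Z\to S$, the second one open, with $\mu=\eta$. This is necessary for
the existence of a controller. When the shared signals determine the input it is
also sufficient, in agreement with~\cite{Tab08}.

\begin{corollary}
If $\partial\alpha/\partial u$ is injective on $E_P$, then a local bisimulation
controller exists iff $P$ locally simulates $S$. In particular, local simulation
between polynomial systems with real algebraic coefficients is decidable.
\end{corollary}

\begin{proof}
Given the morphism $\varphi:Z\to P$, take $C=Z$ and $\beta=\alpha\circ\varphi$,
and let $W\cong Z$ be the graph of $\varphi$. With $\psi=x-\varphi_M(c)$ and
$\chi=u-\varphi_U(c,v)$, the matrix $Q_4$ in~\eqref{Err} is injective near
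$E_W$. So~\eqref{Reg} holds with $r=0$. For the last claim apply
Theorem~\ref{Main} with $\alpha(x,u)=u$.
\end{proof}

In the remaining examples $S$ has no states and $\eta(w)=(w,0)$. The last output
of the plant must then vanish, while the other outputs must remain freely
assignable at each state.

\subsubsection{Simulation is not sufficient}
Consider
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \alpha=\mu=(u_3,\;u_3x_1+x_2).
\]
The choice $x=0$, $u=(0,0,w)$ shows that $P$ simulates $S$. Suppose that there
is a solution, which we may take to be reduced. Since $u_3$ varies freely at a
fixed state, $x$ vanishes on $Z$. Thus $\Lambda=\spn{\delta x_1,\delta x_2}$.
With $\omega=u_3\delta x_1+\delta x_2$, the recursion~\eqref{Rec} stops at
$\spn{\delta u_3,\omega,D\omega}$. Hence
\[
\cN(\Lambda)+\Lambda=\spn{\delta x_1,\;\delta x_2,\;\delta u_3,\;u_3\delta u_1+\delta u_2}.
\]
This space does not contain $D\delta x_1=\delta u_1$, contrary to~\eqref{Nec}.
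So there is no local bisimulation controller.

\subsubsection{Controllers can be large}
Let the inputs of the plant be a disturbance $u_0$ and the coefficients of two
polynomials $U$ and $V$ of degree at most $\ell$, and consider
\begin{gather*}
\dot x_1=u_0,\qquad \dot x_2=U'(x_1)u_0+V(x_1),\\
\alpha=(U,V),\qquad \mu=(u_0,\;V,\;x_2-U(x_1)).
\end{gather*}
The controller $\dot c=v$, $\beta=(c,v)$, with $\ell+1$ states, gives a solution
on $M_W=\{x_2=\sum_jc_jx_1^j\}$. We show that no controller has fewer states,
although $P$ has two states and $S$ has none.

Take a reduced solution. We have $\cN(\Lambda)=\spn{\delta U,\delta V}$,
so~\eqref{Nec} gives $\Lambda'\cap\spn{\delta x}=\Lambda$ and
$\delta u_0\notin\Lambda'$. Since $D\delta x_1=\delta u_0$, it follows that
$\delta x_1\notin\Lambda'$. On some open set we can therefore vary $x_1$ while
keeping $(c,v)$ fixed. The identity $x_2=U(x_1)$ places
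$\delta x_2-U'(x_1)\delta x_1$ in $\Lambda'$, hence in $\Lambda$. This means that
$\sum_jx_1^j\,dU_j\in\spn{dc}$. Varying $x_1$ we see that $U$ depends only on
$c$. Differentiating $x_2=U(x_1)$ in time and varying $x_1$ again gives $DU=V$.
As $V$ is freely assignable at a fixed state, $\partial U/\partial c$ has rank
$\ell+1$.

\section{Further examples and discussion}
\subsection{Operating points}
An \emph{operating point} of a solution is the image in $E_P\times E_S$ of a
point of $E_Z$. Because Theorem~\ref{Main} is uniform in the coefficients, it
also locates the region in which controllers exist.

\begin{corollary}
For polynomial $P$ and $S$, the closure of the set of operating points of all
smooth solutions is semialgebraic, and it is computable when the coefficients
are real algebraic. The operating points of Nash solutions of bounded dimension
and degree are dense in it.
\end{corollary}

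\begin{proof}
Intersect $E_P$ and $E_S$ with open balls of a common radius, and treat the
centers and the radius as parameters. A point lies in the closure iff the
restricted problem centered at that point has a solution for every positive
radius. Apply Theorem~\ref{Main} to the enlarged format and eliminate the
quantifier on the radius.
\end{proof}

\subsection{Model matching and disturbance decoupling}
Suppose that an output of the plant should follow a reference model in spite of
a disturbance. Let $\alpha$ list the control inputs, the measurements and the
reference input. Let $\mu$ list the reference input, the disturbance and the
controlled output. Let $S$ be the reference model, with the disturbance as an
additional input that does not affect its dynamics. Openness of $Z\to S$ then
guarantees that, locally, the controller restricts neither the reference nor the
disturbance. Theorem~\ref{Main} thus decides local model matching and
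disturbance decoupling by interconnection, for a given polynomial model and
controllers of unrestricted order.

\subsection{Feedback without differentiation}
\label{SSec:Feedback}
Lemma~\ref{Sat} turns known functions of the state into states of the
controller, and this may raise the order $r$ in~\eqref{Reg}. The increase cannot
be avoided. Consider, for $x_2>0$,
\[
\dot x_1=u_1,\qquad \dot x_2=x_2u_1,\qquad \alpha=(x_1,u_2),\qquad
\mu=(u_1,\;u_2-x_2),
\]
with $\eta(w)=(w,0)$. The static feedback $u_2=e^{x_1}$ gives a solution with
$r=0$ on $M_W=\{x_2=e^{x_1}\}$. The polynomial controller $\dot c_1=v$,
$\dot c_2=c_2v$, $\beta=c$ gives a solution with $r=1$ on $M_W=\{c=x\}$.

There is no Nash solution with $r=0$. Reduction preserves the condition $r=0$,
and under it Step 2 of the proof of Proposition~\ref{ToCert} gives
$\Lambda'=\spn{\delta x_1,\delta u_2}+\Lambda$. Since $x_2=u_2$ we have
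$\delta x_2\in\Lambda'$, so $\Lambda\ne0$. Since $D\Lambda\subseteq\Lambda'$
involves no $\delta u_1$, we get $\Lambda=\spn{\delta x_2-x_2\delta x_1}$. On an
open set the fibers of $M_W\to M_C$ are then arcs of the curves $x_2=ae^{x_1}$
with $a>0$, and these are not semialgebraic.

\subsection{Discussion}
For polynomial systems the local synthesis problem by interconnection has a
finite answer even without faithfulness: \emph{if a smooth controller exists,
then so does an algebraic controller of bounded size}. The argument does not
cover a prescribed singular operating point, global solutions, stability, or
controllers that are required to be feedback laws without differentiation. The
bound $N$ is computable but is found by a search through proofs. An effective
form of Lemma~\ref{Key}, with explicit degree bounds, would be the natural first
step towards a practical algorithm.

\end{document}
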